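# A Short Convergence Proof for the Dinkelbach-Type Algorithm in Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorems of Crouzeix, Ferland, and Schaible for minimizing the largest of finitely many ratios. It rests on one fact: bounds on slopes are preserved by pointwise maxima and minima. This fact yields the regularity of the parametric function, the location of its zero, and the linear rate. The proof covers (a) continuous data with positive denominators on a compact set and (b) the dual of a feasible linear problem whose denominators have positive coefficients. In case (b), the required duality relation is proved as well, from linear programming duality.

**Key Words.** Generalized fractional programming, Dinkelbach-type algorithm, linear convergence, duality.

## 1. Introduction

This note concerns the generalized fractional program

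$$\text{(P)}\qquad \bar\theta=\inf_{x\in S} r(x),\qquad r(x)=\max_{1\le i\le p} f_i(x)/g_i(x). \tag{1}$$

Throughout, $\emptyset\ne S\subset R^n$, and $f_i:S\to R$ and $g_i:S\to(0,\infty)$ are continuous. Associated with (P) is the parametric program

$$(\mathrm P_\theta)\qquad F(\theta)=\inf_{x\in S}h_x(\theta),\qquad h_x(\theta)=\max_{1\le i\le p}\,[f_i(x)-\theta g_i(x)]. \tag{2}$$

Crouzeix, Ferland, and Schaible (Ref. 1) solve (P) through a sequence of programs $(\mathrm P_\theta)$, extending the single-ratio method of Dinkelbach (Ref. 2). Their main result, Theorem 4.1, describes $F$ and establishes linear convergence when $S$ is compact. Their Theorem 5.1 establishes linear convergence on the dual of a linear problem, under feasibility and positivity assumptions. We prove both theorems in full.

In rational approximation, the same iteration is the differential correction method of Cheney and Loeb (Ref. 3; see also Ref. 4). Later work is surveyed in Refs. 5–6, and Ref. 7 derives convergence from a cutting plane method.

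The simplest argument known to us is that of Ref. 1, whose rate estimate follows the same pattern as the analysis of the differential correction method. It first determines the sign of $F$ at the current parameter. It then bounds that value from below through an active ratio, and from above through an optimal solution. Separate arguments give the continuity of $F$, its strict monotonicity, and its zero. Altogether, the compact case draws on five propositions and a corollary. The linear case also uses the continuity of the value of a parametric linear program and the duality theorem of Refs. 8–9.

Here, one property replaces these separate arguments: the functions $h_x$ and $F$ obey the same two slope bounds. In each iteration, the graphs of $F$ and of one $h_x$ pass through a common point. The first graph crosses the axis at $\bar\theta$, and the second at the next iterate. The step length is therefore comparable to the error. No active index sets, preliminary descent property, or semicontinuity arguments are needed.

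The gain lies in the proof of the theorems as a whole, and we claim no novelty for the rate or for the slope bounds themselves. The lower slope bound is Proposition 2.3 of Ref. 1. Wang, Chen, and Xia (Ref. 10) assume both bounds for a concave function, as arises when $p=1$, and compare the Newton step with the error in the same way. In our argument, $h_x$ takes the place of the tangent line, so concavity is unnecessary. Passing such bounds through maxima and minima is familiar from discounted games (Ref. 11).

Section 2 establishes the slope property, and Section 3 applies it to the algorithm. Sections 4 and 5 treat the compact and linear cases. Apart from elementary facts on continuous functions, the only result used without proof is linear programming duality, in Section 5.

## 2. Slope Property of F

At $\theta=r(x)$, all the terms $f_i(x)-\theta g_i(x)$ are nonpositive and one of them vanishes. Thus,

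$$h_x(r(x))=0,\qquad x\in S. \tag{3}$$

For $0<\delta\le\Delta$, let $L(\delta,\Delta)$ be the class of functions $\varphi:R\to R$ such that $\varphi(\theta)+\delta\theta$ is nonincreasing and $\varphi(\theta)+\Delta\theta$ is nondecreasing. Equivalently, for every pair $s,t\in R$,

$$\varphi(s)-\varphi(t)=c\,(t-s),\qquad\text{for some } c\in[\delta,\Delta]. \tag{4}$$

Such a function is continuous, strictly decreasing, and unbounded above and below. Hence, it has exactly one zero.

Consider the following conditions, which will be verified in Sections 4 and 5:

(A1) $0<\delta\le g_i(x)\le\Delta$, for all $i$ and all $x\in S$;

(A2) $(\mathrm P_\theta)$ has an optimal solution for every $\theta\in R$.

**Proposition 2.1.** Let (A1) and (A2) hold.

(a) $F$ and all the functions $h_x$ belong to $L(\delta,\Delta)$.

(b) $\bar\theta$ is finite and is the only zero of $F$. Programs (P) and $(\mathrm P_{\bar\theta})$ have the same nonempty solution set.

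**Proof.** (a) Each function $\theta\mapsto f_i(x)-\theta g_i(x)$ belongs to $L(\delta,\Delta)$. The two monotonicity conditions defining the class are preserved by pointwise maxima and minima. Take the maximum over $i$, and then the minimum over $x$, which exists by (A2).

(b) Let $\theta^*$ be the zero of $F$. By (3) and (4),

$$h_x(\theta^*)=c_x\,(r(x)-\theta^*),\qquad\text{with } c_x>0.$$

By (A2), the left side attains its minimum over $S$, which is $F(\theta^*)=0$. So $r(x)-\theta^*$ also has minimum $0$, attained at the same points. In particular, $\theta^*=\bar\theta$. □

## 3. Statement and Analysis of the Algorithm

In the present notation, the algorithm of Ref. 1 reads as follows.

*Step 1.* Choose $x^0\in S$, and put $\theta_1=r(x^0)$ and $k=1$.

*Step 2.* Find any optimal solution $x^k$ of $(\mathrm P_{\theta_k})$.

*Step 3.* Stop if $F(\theta_k)=0$. Otherwise, put $\theta_{k+1}=r(x^k)$, increase $k$ by one, and return to Step 2.

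Being a value of $r$, each $\theta_k$ is at least $\bar\theta$. As in Ref. 1, linear convergence means that $\theta_{k+1}-\bar\theta\le q(\theta_k-\bar\theta)$ for all $k$, with a constant $q<1$.

**Proposition 3.1.** Let (A1) and (A2) hold. If the algorithm stops in iteration $k$, then $\theta_k=\bar\theta$ and $x^k$ solves (P). In every other iteration,

$$0\le\theta_{k+1}-\bar\theta\le(1-\delta/\Delta)(\theta_k-\bar\theta). \tag{5}$$

**Proof.** The first assertion follows from Proposition 2.1(b). For the second, the choice of $x^k$ means that

$$F(\theta_k)=h_{x^k}(\theta_k).$$

Now $F$ vanishes at $\bar\theta$, and $h_{x^k}$ vanishes at $\theta_{k+1}$. Applying (4) to each side gives

$$a\,(\bar\theta-\theta_k)=b\,(\theta_{k+1}-\theta_k),\qquad\text{with } a,b\in[\delta,\Delta].$$

That is, $\theta_{k+1}-\bar\theta=(1-a/b)(\theta_k-\bar\theta)$. Since $a/b\ge\delta/\Delta$, this proves (5). □

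Nothing further from this section is needed for the two theorems. For completeness, we note that the same reasoning gives the estimate with pointwise constants in Proposition 3.2 and Corollary 3.1 of Ref. 1. Here, (A1) and (A2) are not assumed. Write $\underline g(x)=\min_i g_i(x)$ and $\bar g(x)=\max_i g_i(x)$.

**Proposition 3.2.** Suppose that $\bar x$ solves (P) and that every subproblem met by the algorithm has an optimal solution. Then, whenever $\theta_{k+1}$ is generated,

$$\theta_{k+1}-\bar\theta\le\bigl(1-\underline g(\bar x)/\bar g(x^k)\bigr)(\theta_k-\bar\theta). \tag{6}$$

In particular, an infinite sequence $\{\theta_k\}$ converges linearly to $\bar\theta$ if $\sup_k\bar g(x^k)<\infty$.

**Proof.** As a maximum of members of $L(\underline g(x),\bar g(x))$, the function $h_x$ belongs to that class. By (3) and (4), the inequality $h_{x^k}(\theta_k)\le h_{\bar x}(\theta_k)$ therefore reads

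$$b\,(\theta_{k+1}-\theta_k)\le a\,(\bar\theta-\theta_k),\qquad\text{with } a\ge\underline g(\bar x),\quad 0<b\le\bar g(x^k).$$

Divide by $b$ and add $\theta_k-\bar\theta\ge0$ to both sides to obtain (6). □

## 4. Compact Case

**Theorem 4.1.** Let $S$ be compact.

(a) Program (P) and every program $(\mathrm P_\theta)$ have optimal solutions. The value $\bar\theta$ is finite, and $F(\theta)=0$ if and only if $\theta=\bar\theta$.

(b) $F$ is a real-valued, continuous, strictly decreasing function on $R$.

(c) Either the algorithm stops at an optimal solution, or $\{\theta_k\}$ converges linearly to $\bar\theta$ and every cluster point of $\{x^k\}$ solves (P).

**Proof.** Continuous functions attain their extrema on $S$, so (A1) and (A2) hold. Proposition 2.1 gives (a) and (b), and Proposition 3.1 gives the assertions on termination and on $\{\theta_k\}$. Finally, $r(x^k)=\theta_{k+1}\to\bar\theta$. As $S$ is closed and $r$ is continuous, any cluster point $\hat x$ lies in $S$ and satisfies $r(\hat x)=\bar\theta$. □

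A variant of Example 2.3 of Ref. 1 shows that the factor in (5) is the best one depending only on $\delta$ and $\Delta$.

**Example 4.1.** Let $0<\delta<\Delta$, $\epsilon>0$, $S=[0,1]$, and

$$f_1(x)=\Delta x,\qquad g_1(x)=\Delta,\qquad f_2(x)=-\epsilon x,\qquad g_2(x)=\delta.$$

Then, $r(x)=x$ and $\bar\theta=0$. For $\theta\in(0,1]$, the only solution of $(\mathrm P_\theta)$ is the point where $\Delta(x-\theta)=-\epsilon x-\delta\theta$. Starting from $x^0>0$, we thus have

$$\theta_{k+1}=[(\Delta-\delta)/(\Delta+\epsilon)]\,\theta_k.$$

This factor tends to $1-\delta/\Delta$ as $\epsilon\to0$.

## 5. Linear Case

We now turn to the program

$$\text{(P)}\qquad\bar\theta=\inf\Bigl\{\max_{1\le i\le p}\frac{(Ax+\alpha)_i}{(Bx+\beta)_i}\ \Big|\ Cx\le\gamma,\ x\ge0\Bigr\}, \tag{7}$$

where $A,B$ are $p\times n$ matrices, $C$ is an $m\times n$ matrix, $\alpha,\beta\in R^p$, and $\gamma\in R^m$. Its feasible region $S$ may be unbounded. The hypotheses are those of Ref. 1:

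(H1) $S$ is nonempty;

(H2) all entries of $B$ and $\beta$ are positive.

Let $e$ denote a vector of ones of the appropriate dimension, and put

$$\hat A=[A,\ \alpha],\qquad\hat B=[B,\ \beta],\qquad\hat C=[C,\ -\gamma].$$

The algorithm is applied to the dual program, written as a minimization problem as in Eq. (13) of Ref. 1:

$$\text{(D)}\qquad\bar\mu=\inf\Bigl\{\max_{1\le j\le n+1}\frac{-(\hat A^Tu+\hat C^Tw)_j}{(\hat B^Tu)_j}\ \Big|\ e^Tu=1,\ u\ge0,\ w\ge0\Bigr\}. \tag{8}$$

Let $F_D$ be the parametric function of (D), and let $\{\mu_k\}$ be the sequence of parameters generated.

We use the duality theorem of linear programming in the following form: if a linear program and its dual are both feasible, then both have optimal solutions and their values agree (Ref. 12, Chapter 7). The change of variables at the end of the proof is of the Charnes–Cooper type (Ref. 13).

**Theorem 5.1.** Let (H1) and (H2) hold. Then, (D) and all its parametric subproblems have optimal solutions. The function $F_D$ is real-valued, continuous, and strictly decreasing, and its only zero is $\bar\mu=-\bar\theta$. Either the algorithm stops at an optimal solution of (D), or $\{\mu_k\}$ converges linearly to $-\bar\theta$.

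**Proof.** Each denominator in (8) is a convex combination of entries of $\hat B$. So (A1) holds for (D), with $\delta$ and $\Delta$ the smallest and largest of these entries.

The subproblem defining $F_D(\mu)$ is the linear program

$$\min\{t\mid te+(\hat A+\mu\hat B)^Tu+\hat C^Tw\ge0,\ e^Tu=1,\ u\ge0,\ w\ge0\}.$$

Its dual is

$$\max\{s\mid se+(\hat A+\mu\hat B)z\le0,\ z\in K\},\qquad K=\{z\ge0\mid e^Tz=1,\ \hat Cz\le0\}.$$

The set $K$ is compact. It is nonempty by (H1), because it contains

$$z(x)=(x,1)/(1+e^Tx),\qquad x\in S.$$

Both programs are therefore feasible, with $t$ and $-s$ large. Hence, (A2) holds for (D), and

$$F_D(\mu)=-\min_{z\in K}\ \max_i\,[(\hat Az)_i+\mu(\hat Bz)_i]. \tag{9}$$

Propositions 2.1 and 3.1 now apply to (D), and it only remains to show that $\bar\mu=-\bar\theta$.

Since $F_D(\bar\mu)=0$, Eq. (9) says that $-\bar\mu$ is a zero of the parametric function of the program

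$$\min_{z\in K}\rho(z),\qquad\rho(z)=\max_i\,(\hat Az)_i/(\hat Bz)_i.$$

Its denominators are positive on $K$ by (H2), so Theorem 4.1(a) gives $-\bar\mu=\min_K\rho$.

The points $z(x)$, $x\in S$, are exactly the points of $K$ with positive last coordinate. They are dense in $K$: for $z\in K$, $x\in S$, and $0<\epsilon\le1$, the point $(1-\epsilon)z+\epsilon z(x)$ is one of them. As $\rho$ is continuous and $\rho(z(x))=r(x)$, we conclude that

$$-\bar\mu=\min_K\rho=\inf_S r=\bar\theta.\qquad\square$$

Thus, the finiteness of $\bar\theta$, which Ref. 1 assumes, and the relation $\bar\mu=-\bar\theta$, which it quotes from Refs. 8–9, both come from the same pair of linear programs that shows the algorithm to be well defined.
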